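# The Worst-Case Distortion of Re-noised Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-noised posterior sampling adds noise to a low-distortion estimate and then runs a diffusion sampler for the posterior. Started from the minimum mean squared error (MMSE) estimate, it has distortion $D^*$ at noise level zero and $2D^*$ at noise level infinity. We ask how large the distortion can be in between. Even with the exact posterior score, the worst case in dimension $d$ is $(1+o(1))\sqrt{d/(2\log d)}\,D^*$, for both the reverse SDE and the probability flow ODE. It is attained by symmetric posteriors whose only mode is their mean, and for these the squared Wasserstein perception error is equally large. For the SDE, the standard amount of noise is critical. If the injected noise is multiplied by $\theta<1$, the best dimension-free factor is $1+1/(1-\theta^2)$, while for $\theta>1$ no factor suffices even in dimension one. We also determine the high-dimensional worst case at every signal-to-noise ratio. For log-concave posteriors, standard re-noising with the SDE costs at most $\frac73D^*$, but it can still cost more than $2D^*$.

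## 1 Introduction

Diffusion models are widely used as priors in Bayesian inverse problems. Every reconstruction method built on them faces the distortion–perception (D-P) tradeoff (Blau & Michaeli, 2018; Freirich et al., 2021). The posterior mean has the smallest mean squared error $D^*$, but it does not follow the law of the signal. A posterior sample follows that law exactly, and its error is $2D^*$.

Zhang et al. (2026) move between these estimators with a two-stage method, MAP-RPS. Stage 1 computes a maximum a posteriori (MAP) estimate as a proxy for the posterior mean. Stage 2 re-noises this estimate to a chosen level and runs a posterior sampler from there. Assuming strong log-concavity, they bound the distortion of Stage 1 and the perception error of Stage 2. They do not bound the distortion of Stage 2.

This leaves a basic question: *if both stages are carried out perfectly, does the distortion stay between $D^*$ and $2D^*$?* It does for Gaussian posteriors. Earlier bounds on re-noising do not settle the general case. They either assume a contractive sampler (Chung et al., 2022) or contain a term of order $d$ times the injected variance, however accurate the starting point is (Meng et al., 2022; Anand et al., 2026).

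We show that the answer is no, and we determine the size of the failure. Table 1 lists the results for the reverse SDE. The main one is the sharp asymptotic $\sqrt{d/(2\log d)}$, which also holds for the probability flow ODE. Its upper bound applies to every initial estimate and assumes only a finite second moment.

**Table 1.** Supremum of distortion divided by $D^*$, starting from the MMSE estimate. The injected noise is $\theta$ times the standard amount. The first three rows include a supremum over $d$.

| Posterior | Noise | Worst case | Where |
|---|---|---|---|
| Gaussian | $\theta=1$ | $2$ | Section 2.3 |
| Log-concave | $\theta=1$ | between $2.007$ and $7/3$ | Theorem 3.6 |
| Arbitrary | $\theta<1$ | $1+1/(1-\theta^2)$ | Corollary 3.5 |
| Arbitrary | $\theta=1$ | $(1+o(1))\sqrt{d/(2\log d)}$ | Theorems 3.1, 3.2 |
| Arbitrary | $\theta>1$ | $\infty$ for every $d$ | Corollary 3.5 |

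## 2 Backgrounds

### 2.1 Diffusion samplers with an exact posterior score

Let $X\in\mathbb R^d$ be a signal with $\mathbb E|X|^2<\infty$, and let $Y$ be an observation. Fix a value of $Y$. Write $p$ for the posterior and $m$ for its mean. Throughout, $Z\sim\gamma=\mathcal N(0,I)$ is independent noise, and logarithms are natural.

We divide the state of the variance-preserving diffusion by $\sqrt{\bar\alpha_t}$ and use the time $s=(1-\bar\alpha_t)/\bar\alpha_t$. The noised posterior and its denoiser are then
$$p_s=p*\mathcal N(0,sI),\qquad m_s(u)=\mathbb E_{X\sim p}[X\mid X+\sqrt sZ=u].$$
We consider two samplers, each started from a point $u$ at time $s=\sigma^2$.

The **reverse SDE** is the time reversal of the forward process (Song et al., 2021). Its output therefore has law
$$p^u(dx)\propto e^{-|u-x|^2/(2\sigma^2)}\,p(dx).\tag{1}$$
The **probability flow ODE** outputs $x_0=\lim_{s\downarrow0}x_s$, where
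$$\dot x_s=\frac{x_s-m_s(x_s)}{2s},\qquad x_{\sigma^2}=u.\tag{2}$$
This limit exists for almost every $u$ (Appendix B.1). Both samplers carry $p_{\sigma^2}$ to $p$.

### 2.2 Re-noised posterior sampling

Let $z=z(Y)$ be an initial estimate, such as the MAP estimate. Re-noised posterior sampling starts one of the samplers from
$$U=z+\theta\sigma Z\tag{3}$$
and returns the output $\hat X$. We write $q$ for its law given $Y$. Stage 2 of MAP-RPS, with an exact score and no discretization error, is the SDE with $\theta=1$. We take $\theta=1$ unless stated otherwise. The factor $\theta\ge0$ changes only the initial state, and the sampler itself is left alone.

### 2.3 The distortion-perception tradeoff

The perception error is $W_2(p_X,p_{\hat X})$. The relevant distortions are
$$D^*=\mathbb E|X-m(Y)|^2,\qquad D_0=\mathbb E|X-z(Y)|^2,\qquad D_\sigma=\mathbb E|X-\hat X|^2.$$
For a fixed observation, define
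$$S=\int|x-z|^2\,p(dx),\qquad M=\int|x-z|^2\,q(dx).$$
Then $D_0=\mathbb ES$. Since $X$ and $\hat X$ are independent given $Y$,
$$D_\sigma=D^*+\mathbb E|\hat X-m(Y)|^2,\qquad \sqrt{D_\sigma}\le\sqrt{D_0}+\sqrt{\mathbb EM}.\tag{4}$$
In particular, $D_\sigma=D^*+\mathbb EM$ when $z=m$. Our question is whether $M\le S$.

Suppose $p$ is Gaussian and $z=m$. In an eigendirection of variance $\lambda$, the SDE output has variance
$$\sigma^2(w+w^2)=\lambda(1-w^2),\qquad w=\frac{\lambda}{\lambda+\sigma^2}.\tag{5}$$
So in this case $D_\sigma$ increases from $D^*$ to $2D^*$.

## 3 Distortion along the re-noising path

We first treat arbitrary posteriors under standard re-noising. We then vary the injected noise, and finally impose log-concavity. The proofs are in Appendices B–D.

### 3.1 Standard re-noising: the sharp constant

For either sampler, let $\Gamma_d$ be the supremum of $M/S$ over all $\sigma>0$, all $z\in\mathbb R^d$, and all $p$ with $0<S<\infty$. For $d\ge2$, put
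$$K_d=\sqrt{\frac{d}{2\log d}}.$$

**Theorem 3.1.** *For both the SDE and the ODE, $\Gamma_d$ is finite for every $d$, and $\Gamma_d\le(1+o(1))K_d$ as $d\to\infty$. Consequently, uniformly over inverse problems, initial estimates and noise levels,*
$$D_\sigma\le(1+o(1))\,K_d\,D_0.$$

The bound is attained even when Stage 1 is perfect, meaning that the MAP and MMSE estimates coincide.

**Theorem 3.2.** *There are even densities $p$ on $\mathbb R^d$, strictly decreasing along every ray from the origin, with the following property. Let $X\sim p$ be independent of $Y$, and take $z=0$ and $\sigma=1$. For both samplers, as $d\to\infty$,*
$$D_\sigma\ge(1-o(1))K_dD^*,\qquad W_2^2(p_X,p_{\hat X})\ge(1-o(1))K_dD^*.$$
*In particular, $\Gamma_d=(1+o(1))K_d$.*

In this example, $(D,W_2^2)$ equals $(D^*,D^*)$ for the initial estimate and $(2D^*,0)$ for posterior sampling. An intermediate noise level is thus worse than both endpoints, in both criteria, by a diverging factor. Appending one independent, exactly observed coordinate turns the example into an inpainting problem with the same errors. The density is not log-concave, so there is no conflict with the theorems of Zhang et al. (2026). It shows that having a single mode cannot replace their hypothesis.

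Theorem 3.1 also has a consequence in dimension one. Chen (2023) bounds the risk of a posterior mean under a misspecified prior, uniformly in the noise level, assuming that this prior has tails $O(t^{-k})$ for some $k>2$. The tail assumption can be dropped.

**Corollary 3.3.** *Let $G_0,G_1$ be centered laws on $\mathbb R$ with variances at most $V$. Let $\xi\sim G_0$, and let $\hat\xi$ be the posterior mean given $\xi+\sigma Z$, computed with the prior $G_1$. Then $\mathbb E(\hat\xi-\xi)^2\le2\Gamma_1V$ for every $\sigma>0$, where $\Gamma_1$ is the constant for the SDE.*

### 3.2 Scaled re-noising: a threshold at the standard noise level

For $\theta\ge0$ and $\alpha>0$, define
$$V_\theta(\alpha)=\inf_{\tau\ge0,\ 1+\tau>\theta^2}\ \frac{\alpha+\tau-\log(1+\tau)}{1-\theta^2/(1+\tau)}.$$
This function gives the high-dimensional worst case when the MMSE per coordinate is $\alpha\sigma^2$.

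**Theorem 3.4.** *For the SDE, all $p,z,\sigma,\theta$, and every $\tau\ge0$,*
$$2\sigma^2\,\mathrm{KL}(q\|p)+\Big(1-\frac{\theta^2}{1+\tau}\Big)M\ \le\ S+d\sigma^2\big(\tau-\log(1+\tau)\big).\tag{6}$$
*Hence $S\le\alpha d\sigma^2$ implies $M\le d\sigma^2V_\theta(\alpha)$. For fixed $\theta$ and $\alpha$, this is asymptotically exact:*
$$\lim_{d\to\infty}\ \sup\Big\{\frac{M}{d\sigma^2}:\ z=m,\ S\le\alpha d\sigma^2\Big\}=V_\theta(\alpha).$$

**Corollary 3.5.** *Start the SDE from the re-noised MMSE estimate.*

1. *If $\theta<1$, then $D_\sigma\le\big(1+\frac1{1-\theta^2}\big)D^*$. No smaller constant works in all dimensions.*
2. *If $\theta=1$, then $D_\sigma\le2D^*+2\sigma\sqrt{dD^*}$.*
3. *If $\theta>1$, then $D_\sigma/D^*$ is unbounded over inverse problems in every fixed dimension.*

The inequality in part 1 is a form of the known risk bound for tempered posteriors (Zhang, 2006; Bhattacharya et al., 2019). That bound is the case $\tau=0$ of (6), and it gives no control of $M$ at $\theta=1$. Allowing $\tau>0$ covers every $\theta$ and makes the bound exact.

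Part 1 suggests a one-line change to MAP-RPS. In the original variables, initialize Stage 2 at
$$x_{t_0}=\sqrt{\bar\alpha_{t_0}}\,z+\theta\sqrt{1-\bar\alpha_{t_0}}\,Z,\qquad\theta<1.$$
For any initial estimate, (4) and (6) then bound $D_\sigma/D_0$ independently of $d$. The guarantee $\mathrm{KL}(q\|p)\le S/(2\sigma^2)$ holds for all $\theta\le1$, so the method still converges to posterior sampling as $\sigma\to\infty$.

### 3.3 Log-concave posteriors

For $\theta=1$, the SDE version is one step of the proximal sampler (Lee et al., 2021). That step does not expand $W_2$ when $p$ is log-concave (Chen et al., 2022), which gives $M\le4S$ by the triangle inequality. We improve $4$ to $4/3$ and show that $1$ is impossible.

**Theorem 3.6.** *Use the SDE with $\theta=1$.*

1. *If almost every posterior has a log-concave density, then for all initial estimates and noise levels,*
$$M\le\tfrac43S,\qquad D_\sigma\le D^*+\tfrac43D_0.$$
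2. *There is an even, strongly log-concave posterior for which $D_\sigma>2.007\,D^*$ at some $\sigma$, starting from its common mean and mode.*

Part 1 supplies the missing distortion guarantee for an exact Stage 2, under a weaker hypothesis than strong log-concavity. Part 2 shows that even for strongly log-concave posteriors, full posterior sampling can beat an intermediate noise level in both criteria.

## 4 Extremal posteriors

The following two constructions prove Theorem 3.2 and part 2 of Theorem 3.6.

### 4.1 A dominant structure and a rare texture

Split $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{d-1}$. For a small $\delta>0$, set
$$a^2=2(1+\delta)\log d,\qquad\lambda=\sqrt{\frac{2\log d}{d}},\qquad\varepsilon=d^{-1/2}.$$
Let $\nu$ be uniform on the thin double cone $\{|x^\parallel|\le a,\ |x^\perp|\le|x^\parallel|/d\}$, and put
$$p=(1-\varepsilon)\,\nu+\varepsilon\,\mathcal N(0,\lambda I).\tag{7}$$

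Nearly all the mass of $\nu$ lies close to $(\pm a,0)$. One can picture an image patch that almost certainly contains an edge of unknown sign, and very rarely contains a fine texture. The posterior mean is a flat patch. After re-noising, it shows neither sign of the edge, so the sampler explains it as texture. The texture has squared norm about $\lambda d$, while $D^*$ is about $a^2$. The ratio of these is $K_d/(1+\delta)$.

### 4.2 A Gaussian restricted to an ellipsoid

Split $x=(x',x'')\in\mathbb R^n\times\mathbb R^{26n}$. For a small $\kappa>0$, put
$$B(x)=\tfrac49|x'|^2+\tfrac13|x''|^2,\qquad\bar B=n\Big(\frac{4}{4+9\kappa}+\frac{13}{5}\Big),$$
$$p(x)\propto\exp\Big(-\frac\kappa2|x'|^2-\frac32|x''|^2\Big)\,\mathbf 1\{B(x)\le\bar B\}.\tag{8}$$
Samples from $p$ press against the boundary of the ellipsoid. The re-noised output is smaller in the block $x'$, which $B$ weights more heavily. This makes room for the block $x''$ to grow by a larger amount.

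## 5 Conclusion

Re-noised posterior sampling connects the MMSE estimator to posterior sampling, but its distortion in between can exceed that of both by a factor of order $\sqrt{d/\log d}$. This happens with exact scores, and switching from the SDE to the ODE leaves even the leading constant unchanged. For the SDE, either log-concavity or a fixed reduction of the injected noise removes the dependence on dimension.

**Limitations and future work.** Our results concern exact samplers and worst-case posteriors. We have not measured the effect on natural images, and the $o(1)$ terms in Theorems 3.1 and 3.2 decay slowly in our proofs. Theorems 3.4 and 3.6 are proved only for the SDE. The best constant for log-concave posteriors remains undetermined between $2.007$ and $7/3$.

# Appendix

Appendix A discusses earlier work and the origin of our methods. Appendices B, C and D prove the results of Sections 3.1, 3.2 and 3.3, respectively. Both samplers commute with translation and scaling, so **all proofs take $z=0$ and $\sigma=1$.**

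## A More related works

Wang et al. (2025) traverse the D-P tradeoff by scaling the noise along the entire reverse SDE, and Zilberstein et al. (2026) do so with flow maps. Their optimality results are for Gaussian laws. Our factor $\theta$ differs from the scaling of Wang et al. because it acts only on the initial state.

Re-noising a given image goes back to SDEdit (Meng et al., 2022). That paper and Anand et al. (2026) bound the distance from input to output, assuming a bounded score or velocity. Anand et al. also prove a KL bound that corresponds to (6) at $\theta=1$, $\tau=0$. Theorem 3.1 compares the distance from input to output with the error of the input, uniformly in the noise level and without boundedness assumptions.

For the SDE, $M$ is the frequentist risk at the parameter $z$ of one posterior draw under the prior $p$. Several of our ideas come from this reading.

- The proof of Theorem 3.1 combines a test with a lower bound on the marginal likelihood, following Schwartz (1965).
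- In (7), a diffuse component lies far from the truth but imitates it after mixing. This is the mechanism of the inconsistency example of Barron et al. (1999).
- For $0<\theta<1$, (1) is a fractional posterior with exponent $\theta^2$.

Hart & Rinott (2022) show that expected posterior probabilities can vary non-monotonically with the sample size. To our knowledge, the constant $K_d$, its validity for the ODE, the profile $V_\theta$ and the constant $4/3$ are new.

## B Theoretical analysis for standard re-noising

### B.1 Preliminaries and lemmas

**The ODE is well defined.** Reweighting $p$ by a decreasing function of $|u-x|$ reduces the mean of $|u-x|^2$. Hence
$$|u-m_s(u)|^2\le\mathbb E\big[|u-X|^2\mid X+\sqrt sZ=u\big]\le\int|u-x|^2p(dx).\tag{9}$$
The field in (2) is therefore smooth and of linear growth, locally uniformly in $s>0$. By the continuity equation, its flow carries $p_1$ to $p_s$. When started from $p_1$, it satisfies $\mathbb E|\dot x_s|\le\sqrt d/(2\sqrt s)$, so
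$$\mathbb E\int_0^{s}|\dot x_t|\,dt\le\sqrt{sd}.\tag{10}$$
Thus almost every trajectory is absolutely continuous on $[0,1]$, and $x_0\sim p$.

**Change of measure.** Let $\mathbb P$ be the law of the sampler when $U\sim p_1$, and let $\mathbb Q$ be its law when $U\sim\gamma$. The output has law $p$ under $\mathbb P$ and law $q$ under $\mathbb Q$. We have
$$\frac{d\mathbb Q}{d\mathbb P}=\frac1{L(U)},\qquad L(u)=\int e^{\langle x,u\rangle-|x|^2/2}\,p(dx)\ \ge\ e^{\langle m,u\rangle-S/2},\tag{11}$$
where the inequality is Jensen's. Also $|m|^2\le S$, so $\gamma(\langle m,U\rangle<-h)\le e^{-h^2/(2S)}$ for $h>0$.

**Lemma B.1** (Laurent & Massart, 2000; Birgé, 2001). *For $x\in\mathbb R^d$ and $t>0$,*
$$\Pr(|Z|^2\ge d+t)\le e^{-t^2/(4d+4t)},\qquad\Pr(|x+Z|^2\le d+|x|^2-t)\le e^{-t^2/(4d+8|x|^2)}.$$

The next lemma says that under $\mathbb P$, a large output rarely comes from an input whose norm looks like that of pure noise. It is the only step of the upper bound that depends on the sampler.

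**Lemma B.2.** *Let $0<\delta\le1/16$. There is $C=C(\delta)\ge4$ such that, for both samplers and all $r\ge\sqrt d$,*
$$\mathbb P\big(|\hat X|^2>r,\ |U|^2\le d+\delta r\big)\le\frac{CS}{r}\,e^{-(1-6\delta)J(r)},\qquad J(r)=\frac{r^2}{4d+Cr}.$$

*Proof.* Call the event $E$.

For the SDE, $(\hat X,U)$ has the law of $(X,X+Z)$ with $X\sim p$. Condition on $|X|^2=\rho>r$. Lemma B.1 bounds the probability of $|U|^2\le d+\delta r$ by
$$e^{-(1-\delta)^2\rho^2/(4d+8\rho)}\le e^{-(1-\delta)^2r^2/(4d+8r)}.$$
Markov's inequality gives $\Pr(|X|^2>r)\le S/r$, which finishes this case.

For the ODE, set $v_s=|x_s|^2-sd$. By (2), $\dot v_s=-w_s(x_s)$, where
$$w_s(u)=\mathbb E[W_s\mid X+\sqrt sZ=u],\qquad W_s=d-|Z|^2-\frac{\langle X,Z\rangle}{\sqrt s}.$$
On $E$ we have $v_0>r$ and $v_1\le\delta r$. The chain rule, applied to $v_s$ clipped to $[\delta r,r]$, gives
$$\int_0^1\mathbf 1\{\delta r<v_s<r\}\,w_s(x_s)\,ds=(1-\delta)r\qquad\text{on }E.$$
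Let $\omega(s)=1-3\delta+\delta/(2\sqrt s)$, whose integral over $[0,1]$ is $1-2\delta$. Subtract $r\omega(s)$ from the integrand and take positive parts. Since $x_s\sim p_s$ under $\mathbb P$, Markov's inequality and conditional Jensen yield
$$\delta r\,\mathbb P(E)\le\int_0^1\mathbb E\big[\mathbf 1_{A_s}(W_s-r\omega(s))_+\big]\,ds,\tag{12}$$
where $A_s=\{\delta r<|X+\sqrt sZ|^2-sd<r\}$.

Let $T$ be the expectation in (12) conditional on $X=x$, and put $\rho=|x|^2$. Conditionally, $\mathbb EW_s^2=2d+\rho/s$. We bound $T$ in three cases, using $r^2\ge d\ge1$. The symbol $\lesssim$ hides constants that depend only on $\delta$.

*Case 1: $\rho\le\delta r/4$.* We have the identity
$$|x+\sqrt sZ|^2-sd=\rho+\sqrt s\langle x,Z\rangle-sW_s.$$
So $A_s\cap\{W_s>0\}$ forces $\langle x,Z\rangle\ge3\delta r/4$. This is impossible if $\rho=0$. Otherwise it has probability at most $e^{-2t}$, where $t=\delta^2r^2/(8\rho)\ge\delta r/2$. By Cauchy–Schwarz and $e^{-t}\le(2/t)e^{-t/2}$,
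$$T\lesssim s^{-1/2}r\,e^{-t}\lesssim s^{-1/2}\rho\,e^{-\delta r/4}.$$

*Case 2: $\delta r/4<\rho\le4r$.* We use
$$(W_s-r\omega(s))_+\le\big(d-|Z|^2-(1-3\delta)r\big)_++s^{-1/2}\big(-\langle x,Z\rangle-\delta r/2\big)_+.$$
For $t>0$, Lemma B.1 gives $\mathbb E(d-|Z|^2-t)_+\le(2d/t)e^{-t^2/(4d)}$. Also $\mathbb E(-\langle x,Z\rangle-t)_+\le\sqrt\rho\,e^{-t^2/(2\rho)}$. Therefore
$$T\lesssim s^{-1/2}\rho\,\big(e^{-(1-3\delta)^2r^2/(4d)}+e^{-\delta^2r/32}\big).$$

*Case 3: $\rho>4r$.* On $A_s$, the quantity $|x+\sqrt sZ|^2$ is at least $3\rho/4$ below its mean. Lemma B.1, applied to $x/\sqrt s$, gives
$$\Pr(A_s\mid X=x)\le\exp\Big(-\frac{9\rho^2/16}{4ds^2+8\rho s}\Big)\le e^{-9r^2/(4d+32r)}.$$
Here $\mathbb EW_s^2\le\rho^2/s$, so Cauchy–Schwarz gives $T\le s^{-1/2}\rho\,e^{-4r^2/(4d+32r)}$.

For $C$ large enough, all three cases give $T\lesssim s^{-1/2}\rho\,e^{-(1-6\delta)J(r)}$. Average over $x\sim p$, integrate in (12), and enlarge $C$ if necessary. ∎

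### B.2 Proof of Theorem 3.1

**A tail bound.** Fix $0<\delta\le1/16$ and $r\ge\sqrt d$, and put $h=\delta(S+J(r))$. Under $\mathbb Q$, each of the events $|U|^2>d+\delta r$ and $\langle m,U\rangle<-h$ has probability at most $e^{-\delta^2J(r)}$. For the first this is Lemma B.1, and for the second it follows from $h^2\ge4\delta^2SJ(r)$. Outside these events, (11) and Lemma B.2 apply. Hence
$$\mathbb Q(|\hat X|^2>r)\le2e^{-\delta^2J(r)}+\frac{CS}{r}\exp\Big(\big(\tfrac12+\delta\big)S-(1-7\delta)J(r)\Big).\tag{13}$$

**Finiteness and small $S$.** Take $\delta=1/16$ in (13). If $r\ge2(4+C)(d+S)$, then $J(r)\ge r/(4+C)\ge2S$. In that range the tail is at most $C_1e^{-r/C_1}$, where $C_1$ and the constant $C_2$ below are absolute. Therefore
$$(\mathbb E_{\mathbb Q}|\hat X|^4)^{1/2}\le C_2(d+S).$$
For any $h>0$, split according to whether $\langle m,U\rangle\ge-h$. Using (11) on this event and Cauchy–Schwarz on its complement, we obtain
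$$M\le S\,e^{S/2+h}+C_2(d+S)\,e^{-h^2/(4S)}.\tag{14}$$
For $S\le1$, take $h=1$ and use $e^{-1/(4S)}\le4S$. For $S\ge1$, use $M\le C_2(d+S)$. Together these show that $\Gamma_d<\infty$.

Now write $\ell=\log d$ and suppose $S\le\ell/128$. Take $h=\ell/4$, so that $t=h^2/(4S)\ge2\ell$. Then
$$e^{-t}\le\frac2t\,e^{-t/2}\le\frac{128S}{d\ell^2}.$$
So (14) gives $M/S\le d^{1/4+1/256}+O(1)=o(K_d)$.

**Large $S$.** Suppose $S>\ell/128$. Fix any $0<\delta\le1/16$, and set
$$r_0=\beta K_dS,\qquad\beta=\frac{(1+2\delta)(1+\delta)}{\sqrt{1-8\delta}}.$$
Uniformly in such $S$, we have $r_0/\sqrt d\to\infty$, and hence $J(r_0)\to\infty$. We claim that for all $d$ beyond a threshold depending only on $\delta$,
$$\big(\tfrac12+\delta\big)S-(1-8\delta)J(r_0)\le\log K_d.\tag{15}$$

If $Cr_0>4\delta d$, then $J(r_0)\ge K_dS/(C+C/\delta)$, and the left side of (15) is negative for large $d$. Otherwise,
$$J(r_0)\ge\frac{r_0^2}{4d(1+\delta)}=\frac{\beta^2S^2}{8\ell(1+\delta)}.$$
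Maximizing the resulting quadratic in $S$ bounds the left side of (15) by
$$\frac{(1+2\delta)^2(1+\delta)}{(1-8\delta)\beta^2}\cdot\frac\ell2=\frac{\ell}{2(1+\delta)}.$$
This is less than $\log K_d=(\frac12-o(1))\ell$ for large $d$, which proves (15).

For $r\ge r_0$ we have $S/r\le1/K_d$ and $J(r)\ge J(r_0)\,r/r_0$. By (13) and (15),
$$\mathbb Q(|\hat X|^2>r)\le(C+2)\,e^{-\delta^2J(r_0)r/r_0}.$$
Integrating over $r$ gives
$$M\le r_0\Big(1+\frac{C+2}{\delta^2J(r_0)}\Big)=(\beta+o(1))K_dS.$$

Thus $\limsup_d\Gamma_d/K_d\le\beta$, and $\beta\to1$ as $\delta\to0$. Finally, (4) gives $D_\sigma\le(1+\sqrt{\Gamma_d})^2D_0$. ∎

### B.3 Proof of Theorem 3.2

Fix $\delta\in(0,1)$ and take $p$ from (7). The cone is symmetric and star-shaped about the origin. So the density is even and strictly decreasing along rays. Put
$$\ell=\log d,\qquad R^2=\lambda d=\sqrt{2d\ell},\qquad b=\ell^{1/4}.$$
Then
$$D^*=S\le a^2(1+d^{-2})+\varepsilon R^2=(1+o(1))a^2.\tag{16}$$
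We will show that $|\hat X|\ge(1-o(1))R$ with $\mathbb Q$-probability tending to one.

**Two estimates.** The set $G=\{u:|u^\parallel|\le b,\ |u|^2\ge d-b\sqrt d\}$ satisfies $\gamma(G)\to1$. Keep only the Gaussian component in $L$, and use $\log(1+\lambda)-\lambda/(1+\lambda)\le\lambda^2/2$. For $u\in G$ this gives
$$L(u)\ge\varepsilon(1+\lambda)^{-d/2}e^{\lambda|u|^2/(2+2\lambda)}\ge\varepsilon\,e^{-d\lambda^2/4-\lambda b\sqrt d/2}=d^{-1-o(1)}.$$
By (11), every nonnegative random variable $F$ therefore satisfies
$$\mathbb E_{\mathbb Q}[F;\,U\in G]\le d^{1+o(1)}\,\mathbb E_{\mathbb P}F.\tag{17}$$

Next, $\nu(|x^\parallel|\le ta)=t^d$ for $0\le t\le1$. Hence, for $X\sim\nu$ and uniformly in $s\le1$,
$$\Pr\big(|X^\parallel+\sqrt sZ^\parallel|\le2b\big)\le(1-b/a)^d+2e^{-(a-3b)^2/2}=d^{-1-\delta+o(1)}.\tag{18}$$
For $X\sim p$, let $\pi_s(u)$ be the conditional probability that $X$ came from the component $\nu$, given $X+\sqrt sZ=u$. For $f\ge0$ we have
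$$\int\pi_sf\,dp_s=(1-\varepsilon)\,\mathbb E_{X\sim\nu}f(X+\sqrt sZ).\tag{19}$$

**The SDE.** By (17)–(19), $\mathbb E_{\mathbb Q}[\pi_1(U);U\in G]\le d^{-\delta+o(1)}$. So the sampler selects the Gaussian component with probability tending to one. In that event its output is $wU+\sqrt wZ'$, where $w=\lambda/(1+\lambda)$ and $Z'\sim\gamma$ is independent. The unconditional law of this vector is $\mathcal N(0,(w+w^2)I)$. Its norm divided by $R$ tends to one in probability.

**The ODE.** Write
$$m_s(u)=(1-\pi_s(u))\frac{\lambda u}{\lambda+s}+\pi_s(u)c_s(u),$$
where $c_s$ is the denoiser of $\nu$, so that $|c_s|\le2a$. Equation (2) becomes
$$\dot x_s=\frac{x_s}{2(\lambda+s)}+e_s(x_s),\qquad e_s(u)=\frac{\pi_s(u)}{2s}\Big(\frac{\lambda u}{\lambda+s}-c_s(u)\Big).$$
By variation of constants,
$$x_s=\sqrt{\frac{\lambda+s}{\lambda+1}}\;U-\int_s^1\sqrt{\frac{\lambda+s}{\lambda+t}}\;e_t(x_t)\,dt.\tag{20}$$
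Set $s_0=d^{-4}$ and
$$N=\int_{s_0}^1|e_s(x_s)|\,\mathbf 1\{|x_s^\parallel|\le2b\}\,ds.$$
Define $N^\parallel$ in the same way, with $e_s^\parallel$ in place of $e_s$.

The event in (18) is independent of $Z^\perp$. Thus (18) and (19) give
$$\int\pi_s(u)\,|u|\,\mathbf 1\{|u^\parallel|\le2b\}\,p_s(du)\le\big(2b+a/d+\sqrt{sd}\big)\,d^{-1-\delta+o(1)}.$$
Moreover, $\lambda\sqrt{sd}/(\lambda+s)\le R/2$ and $\int_{s_0}^1ds/s=4\ell$. For the first coordinate, $|e^\parallel_s(u)|\le\pi_s(u)(a+b)/s$ whenever $|u^\parallel|\le2b$. Combining these bounds with (17)–(19) and (10), we get
$$\mathbb E_{\mathbb Q}[N;U\in G]\le R\,d^{-\delta+o(1)},\qquad\mathbb E_{\mathbb Q}[N^\parallel;U\in G]\le d^{-\delta+o(1)},$$
$$\mathbb E_{\mathbb Q}\big[|x_0-x_{s_0}|;U\in G\big]\le d^{-1/2+o(1)}.$$
So with $\mathbb Q$-probability tending to one,
$$U\in G,\qquad N\le Rd^{-\delta/2},\qquad N^\parallel<b,\qquad|x_0-x_{s_0}|\le1.$$

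On this event, $|x_s^\parallel|<2b$ throughout $[s_0,1]$. Indeed, at the largest $s$ with $|x_s^\parallel|=2b$, equation (20) would give $2b\le b+N^\parallel<2b$. The indicator in $N$ is therefore always one, and (20) gives
$$|x_0|\ge\sqrt{\frac{\lambda}{1+\lambda}}\;|U|-N-1\ge(1-o(1))R.$$

**Conclusion.** For both samplers, $M\ge(1-o(1))R^2$. By (16), $M/S\ge(1-o(1))K_d/(1+\delta)$. Now let $\delta$ tend to zero sufficiently slowly with $d$. The claims follow from $D_\sigma=S+M$ and $W_2(p,q)\ge\sqrt M-\sqrt S$. ∎

### B.4 Proof of Corollary 3.3

Condition on $\xi$, and apply the definition of $\Gamma_1$ with $p=G_1$ and initial point $\xi$. By Jensen's inequality,
$$\mathbb E[(\hat\xi-\xi)^2\mid\xi]\le M\le\Gamma_1(V+\xi^2).$$
Average over $\xi$. ∎

## C Theoretical analysis for scaled re-noising

### C.1 Proof of Theorem 3.4

**The inequality.** The joint law of $(\hat X,Z)$ is
$$\mathsf Q(dx,d\zeta)=\frac{e^{\theta\langle x,\zeta\rangle-|x|^2/2}}{L(\theta\zeta)}\,p(dx)\,\gamma(d\zeta).$$
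Let $\mathsf R$ be the law under which $x\sim p$ and $\zeta\mid x\sim\mathcal N\big(\frac{\theta x}{1+\tau},\frac{I}{1+\tau}\big)$. The terms in $\langle x,\zeta\rangle$ cancel in the likelihood ratio, leaving
$$2\log\frac{d\mathsf Q}{d\mathsf R}=-\Big(1-\frac{\theta^2}{1+\tau}\Big)|x|^2+\tau|\zeta|^2-d\log(1+\tau)-2\log L(\theta\zeta).$$
Each term is $\mathsf Q$-integrable, by (9), (11) and the bound $L(u)\le e^{|u|^2/2}$. By (11), $\mathbb E\log L(\theta Z)\ge-S/2$. Taking expectations and using $\mathrm{KL}(q\|p)\le\mathrm{KL}(\mathsf Q\|\mathsf R)$ proves (6).

**Sharpness.** Fix $0<v<V_\theta(\alpha)$. Let $\tau\ge0$ solve $\tau+\tau^2=\theta^2v$, and put $c=\sqrt{\tau/(1+\tau)}$. Then $\theta c\sqrt v=\tau=\theta^2v/(1+\tau)$, so
$$F:=v-2\theta c\sqrt v-\log(1-c^2)=\Big(1-\frac{\theta^2}{1+\tau}\Big)v-\tau+\log(1+\tau).$$
We have $F<\alpha$. If $1+\tau>\theta^2$, this follows from $v<V_\theta(\alpha)$, and otherwise $F\le0$.

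Choose $\alpha'$ with $\max(F,0)<\alpha'<\alpha$. Then choose $\varepsilon\in(0,1)$ with $\alpha'+\varepsilon v\le\alpha$. Let $p$ put mass $(1-\varepsilon)/2$ at each of the points $(\pm\sqrt{\alpha'd},0)$, and spread mass $\varepsilon$ uniformly on the centered sphere of radius $\sqrt{vd}$. Then $m=0$ and $S\le\alpha d$.

At $U=\theta Z$, the two atoms contribute $\exp(-\alpha'd/2+o(d))$ to $L(U)$, where $o(d)$ is meant in probability. For the sphere, keep only the cap on which $\langle x,Z\rangle\ge c|x||Z|$. One coordinate of a uniform unit vector has density proportional to $(1-t^2)^{(d-3)/2}$, so this cap has normalized measure $(1-c^2)^{d/2}e^{o(d)}$. Since $|Z|/\sqrt d\to1$, the sphere contributes at least $\exp(-Fd/2+o(d))$.

Because $F<\alpha'$, the output lies on the sphere with probability tending to one. Hence $M/d\to v$. Let $v\uparrow V_\theta(\alpha)$. ∎

### C.2 Proof of Corollary 3.5

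**Part 1.** Taking $\tau=0$ in (6) gives $M\le S/(1-\theta^2)$. For sharpness, fix $\tau_0>0$ and split the infimum defining $V_\theta$ at $\tau_0$:
$$V_\theta(\alpha)\ge\min\Big\{\frac{\alpha}{1-\theta^2/(1+\tau_0)},\ \tau_0-\log(1+\tau_0)\Big\}.$$
Letting $\alpha\to0$ and then $\tau_0\to0$ shows that $V_\theta(\alpha)/\alpha\to1/(1-\theta^2)$. Now apply the sharpness statement of Theorem 3.4.

**Part 2.** Since $\tau-\log(1+\tau)\le\tau^2/(1+\tau)$, inequality (6) gives $M\le S+S/\tau+d\tau$ for $\tau>0$. Average over $Y$ and minimize over $\tau$.

**Part 3.** On one coordinate axis, take $p=(1-\varepsilon)\delta_0+\frac\varepsilon2(\delta_a+\delta_{-a})$. Put $f(u)=e^{-a^2/2}\cosh(au)$. As $\varepsilon\to0$, dominated convergence gives
$$\frac MS=\mathbb E\,\frac{f(\theta Z^\parallel)}{1-\varepsilon+\varepsilon f(\theta Z^\parallel)}\ \longrightarrow\ e^{(\theta^2-1)a^2/2}.$$
The limit is unbounded in $a$. ∎

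## D Theoretical analysis for log-concave posteriors

### D.1 Two couplings

If $p$ is log-concave, each $p^u$ is $1$-strongly log-concave. We use two standard facts about any $1$-strongly log-concave law $\mu$:

- Its covariance is at most $I$ (Brascamp & Lieb, 1976).
- It satisfies $W_2^2(\mu',\mu)\le2\,\mathrm{KL}(\mu'\|\mu)$ for all $\mu'$ (Otto & Villani, 2000).

The first shows that $m_1$ is $1$-Lipschitz, because its Jacobian at $u$ is $\mathrm{Cov}(p^u)$. The second, applied in both directions, gives
$$W_2^2(p^v,p^u)\le\mathrm{KL}(p^v\|p^u)+\mathrm{KL}(p^u\|p^v)=\langle m_1(v)-m_1(u),\,v-u\rangle.\tag{21}$$
This couples the outputs of two runs of the sampler. The next lemma couples their inputs.

**Lemma D.1.** *If $p$ is log-concave, there is a coupling of $V\sim p_1$ and $U\sim\gamma$ with*
$$\mathbb E\langle m_1(V),V-U\rangle=\mathbb E|V-U|^2.$$

*Proof.* Drive the Langevin diffusions
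$$dV_t=(m_1(V_t)-V_t)\,dt+\sqrt2\,dB_t,\qquad dU_t=-U_t\,dt+\sqrt2\,dB_t$$
by the same Brownian motion. Their drifts are Lipschitz, and we start them in their invariant laws $p_1$ and $\gamma$. The difference $H_t=V_t-U_t$ satisfies $\dot H_t=m_1(V_t)-H_t$. Hence, as $T\to\infty$,
$$\frac1T\int_0^T\mathbb E\big[\langle m_1(V_t),H_t\rangle-|H_t|^2\big]\,dt=\frac{\mathbb E|H_T|^2-\mathbb E|H_0|^2}{2T}\longrightarrow0.$$
The time-averaged laws of $(V_t,U_t)$ are couplings of $p_1$ and $\gamma$, so a subsequence converges weakly to a coupling. The integrand is continuous with quadratic growth, and the fixed marginals make it uniformly integrable. Its expectation under the limit is therefore zero. ∎

### D.2 Proof of Theorem 3.6, part 1

Take $(V,U)$ from Lemma D.1. Given this pair, draw $(X,\hat X)$ from an optimal coupling of $p^V$ and $p^U$. Then $X\sim p$ and $\hat X\sim q$.

Write $\|\cdot\|$ for the $L^2$ norm, and put $H=V-U$, $h=\|H\|$ and $\Delta=X-\hat X$. By (21), $\|\Delta\|^2\le\mathbb E\langle\Delta,H\rangle$, which is equivalent to
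$$\|\Delta-H/2\|\le h/2.$$
By Lemma D.1, $\mathbb E\langle X,H\rangle=h^2$. Also $\mathbb EH=m$. For both $c=0$ and $c=m$, it follows that
$$\|X-c-H/2\|^2=S-\tfrac34h^2+\langle c,c-m\rangle=S-\tfrac34h^2.$$
The triangle inequality and Cauchy–Schwarz now give
$$\|\hat X-c\|\le\sqrt{S-\tfrac34h^2}+\frac1{\sqrt3}\sqrt{\tfrac34h^2}\le\sqrt{\tfrac43S}.$$
The choice $c=0$ gives $M\le\frac43S$. The choice $c=m$, averaged over $Y$ and inserted in (4), gives $D_\sigma\le D^*+\frac43D_0$. ∎

### D.3 Proof of Theorem 3.6, part 2

Take $p$ from (8), with $0<\kappa<3$. It is even and $\kappa$-strongly log-concave. We keep $\kappa$ fixed and let $n\to\infty$.

**Upper bound on $S$.** Let $\tilde g$ be the centered Gaussian with coordinate variance $9/(4+9\kappa)$ in the first block and $3/10$ in the second. Then $\mathbb E_{\tilde g}B=\bar B$, and
$$\frac{dp}{d\tilde g}\propto e^{(B-\bar B)/2}\,\mathbf 1\{B\le\bar B\}.$$
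By the central limit theorem, $\tilde g(\bar B-\sqrt n\le B\le\bar B)$ stays bounded away from zero. So $dp/d\tilde g=O(e^{\sqrt n/2})$, uniformly in $x$. By Lemma B.1, the $\tilde g$-probability that $|x|^2$ exceeds its mean by $tn$ is at most $2e^{-cn\min(t,t^2)}$ for some $c>0$. Integrating this tail gives
$$\limsup_{n\to\infty}\frac Sn\le\frac94+26\cdot\frac3{10}=10.05.$$

**Lower bound on $M$.** Let $g$ be the Gaussian obtained by deleting the indicator in (8), and let $\hat X_g$ be its re-noised output. By (5), $\hat X_g$ is a centered Gaussian with independent coordinates. Their variances in the two blocks are
$$v_\kappa=\frac1{1+\kappa}+\frac1{(1+\kappa)^2}\le2\qquad\text{and}\qquad\frac14+\frac1{16}=\frac5{16}.$$
Therefore
$$\frac{\mathbb EB(\hat X_g)}{n}\le\frac89+\frac{65}{24}=\frac{259}{72}<\frac{18}5=\lim_{\kappa\to0}\frac{\bar B}{n}.$$
For small $\kappa$, the law of large numbers gives $\Pr(B(\hat X_g)\le\bar B)\to1$.

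For every $u$, the law $p^u$ is $g^u$ conditioned on $\{B\le\bar B\}$. It therefore dominates the restriction of $g^u$ to that set, and
$$M\ge\mathbb E\big[|\hat X_g|^2;\,B(\hat X_g)\le\bar B\big]=\Big(v_\kappa+26\cdot\frac5{16}-o(1)\Big)n.$$
As $\kappa\to0$, the constant $v_\kappa+26\cdot\frac5{16}$ tends to $10.125$. Since $10.125/10.05>1.007$, a small $\kappa$ and then a large $n$ give $M>1.007\,S$. Taking $X\sim p$ independent of $Y$, we conclude that $D_\sigma=S+M>2.007\,D^*$. ∎
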